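# Dimension-Insensitive Nonconvex Stochastic Optimization from Function Values: The Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Bi and Liu showed that a smooth nonconvex stochastic program can be solved to a small max-norm stationarity residual with a number of gradient samples that is logarithmic in the dimension $d$. Each sample still consists of $d$ numbers. We ask how many scalar function values the same residual requires when no sparsity is assumed. Consider unconstrained problems with smoothness constant $L$, initial gap $\Delta$ and total gradient variance $\sigma^2\ge0$. For small $\epsilon$, and $d$ above a fixed power of $\Delta L/\epsilon^2$, we prove that the optimal number is
$$\Theta\left(\frac{\Delta L(\sigma+\sqrt{\Delta L})}{\epsilon^3}\log\frac{\Delta L}{\epsilon^2}+\frac{\Delta L}{\epsilon^2}\log\log d\right).$$
The dimension therefore enters only through an additive, doubly logarithmic term. The lower bound covers all adaptive randomized algorithms and includes exact function values. We also give an upper bound with doubly logarithmic dependence on $d$ under general convex constraints.

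## 1 Introduction

We study the stochastic program
$$\min_{x\in X}\ f(x)=\mathbb E[F(x,\zeta)],\tag{1}$$
where $X\subseteq\mathbb R^d$ is closed and convex, the functions $F(\cdot,\zeta)$ are smooth and possibly nonconvex, and $d$ is large. Following Xie, Bi and Liu [19], we measure stationarity by
$$r(x)=\operatorname{dist}_{\|\cdot\|_\infty}\big(0,\nabla f(x)+\mathcal N_X(x)\big),\tag{2}$$
where $\mathcal N_X$ is the normal cone. For $X=\mathbb R^d$ this is $\|\nabla f(x)\|_\infty$.

**Definition 1.** A random point $\bar x\in X$ is *$\epsilon$-stationary* if $\mathbb E[r(\bar x)]\le\epsilon$.

The dimension-insensitive stochastic first-order methods (DISFOMs) of [19] find such a point with $O((\log d)^{2/3}\epsilon^{-10/3})$ gradient samples under coordinatewise sub-Gaussian noise. Their setting pairs two different norms. Smoothness is Euclidean, which controls the Euclidean length of gradients and gradient differences. Their non-smooth proximal term, however, only needs a gradient estimate that is accurate in the max norm, and the estimate may be biased. A Euclidean-short vector has few large entries, so most of each gradient is not needed. This raises our question: *how many function values does the residual (2) require?*

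For Euclidean stationarity, the standard bounds on the number of function values are
$$O(d\epsilon^{-2}),\qquad O(d\epsilon^{-4}),\qquad O(d\epsilon^{-3}),$$
for exact values [11], stochastic values [8], and variance reduction [7], respectively. Sparsity assumptions reduce the factor $d$ to powers of $\log d$ [3, 16]. For approximately $s$-sparse gradients, Qiu and Tong [14] need only $O(s\log\log(d/s))$ values per step, using the adaptive sparse recovery of Indyk, Price and Woodruff [9].

Without gradient sparsity, the closest result we know is due to Shao, Sivrikaya and Albayrak [15]. For Lipschitz objectives on $\ell_1$-bounded sets, they make a Bregman gradient mapping small in $\ell_1$ with
$$\tilde O\big((\log d)^2\epsilon^{-3}\big)$$
values. For exact values and $X=\mathbb R^d$, one can instead run the max-norm recovery algorithm of Kunsch and Wnuk [10] in every iteration of DISFOM. This gives
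$$O\big(\epsilon^{-4}(\log\epsilon^{-1}+\log\log d)\big).$$
Neither expression dominates the other, and we know of no lower bound for function values under the residual (2). The lower bounds of [2, 4], and the recent zeroth-order ones of [12, 18], address Euclidean stationarity.

We determine the complexity up to absolute constants. Put $T=\Delta L/\epsilon^2$. There is an absolute constant $C$ such that, for $X=\mathbb R^d$, $T\ge C$, $0\le\sigma\le\Delta L/\epsilon$ and $d\ge T^C$, the optimal number of function values is
$$\Theta\Big(T\big(\sqrt T+\sigma/\epsilon\big)\log T+T\log\log d\Big).\tag{3}$$
This follows from Corollary 1 and Theorem 3, and it has three consequences.

1. The order of the complexity does not depend on $d$ in the whole range $T^C\le d\le\exp(T^{\sqrt T})$. Nevertheless, no dimension-free bound exists.
2. In that range, exact values have complexity $\Theta(\epsilon^{-3}\log\epsilon^{-1})$, whereas $O(\epsilon^{-2})$ exact gradients suffice.
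3. Noise with $\sigma^2\le\Delta L$ changes the complexity by at most a constant factor.

Section 2 states the assumptions, and Section 3 examines what function values can reveal. Sections 4 and 5 present and analyze the methods. Section 6 proves the lower bound, and Section 7 concludes.

## 2 Preliminary

**Assumption 1.** Let $\zeta_1,\zeta_2,\dots$ be independent copies of $\zeta$, hidden from the algorithm. Given $x\in\mathbb R^d$ and an index $s$, the oracle returns $F(x,\zeta_s)$.

**Assumption 2.** For all $x\in X$, $\mathbb E[\nabla F(x,\zeta)]=\nabla f(x)$ and $\mathbb E\|\nabla F(x,\zeta)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 3.** For every $\zeta$, the map $\nabla F(\cdot,\zeta)$ is $L$-Lipschitz on $\mathbb R^d$ in the Euclidean norm.

**Assumption 4.** A point $x^0\in X$ with $f(x^0)-\inf_Xf\le\Delta$ is given.

Algorithms know these parameters, may be adaptive and randomized, and may reuse samples. The *query complexity* of an algorithm is the largest number of oracle calls in any run. Exact values correspond to $F(\cdot,\zeta)=f$.

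Assumptions 3 and 4 are those of [19], with smoothness extended beyond $X$ so that finite differences can be taken. Assumption 2 bounds the total variance, whereas [19] bounds the noise in each coordinate. Proposition 1 shows that a coordinatewise bound is not enough for function values.

The methods use a number $\mathcal G$ such that
$$\mathbb E\|\nabla F(x,\zeta)\|^2\le\mathcal G^2\quad\text{for all }x\in X\text{ with }f(x)\le f(x^0).\tag{4}$$
For constrained problems this is an additional hypothesis. For $X=\mathbb R^d$ it holds with $\mathcal G^2=\sigma^2+2\Delta L$, because $\|\nabla f(x)\|^2\le2L(f(x)-\inf f)$. We assume $\epsilon\le\mathcal G$, since otherwise $x^0$ is already $\epsilon$-stationary.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$ and $g^k=\nabla f(x^k)$. The restriction of a vector $u$ to an index set $U$ is $u_U$, and $\mathbf 1_U$ is the indicator vector of $U$. Logarithms are natural, $d\ge16$, and all implied constants are absolute.

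## 3 Discussion of the oracle

Let $V(\zeta)$ be $\nabla F(x,\zeta)$ or $\nabla F(x,\zeta)-\nabla F(x',\zeta)$. By Assumption 3, forward differences with step $\nu$ give $\langle a,V(\zeta_s)\rangle$ up to an error $L\nu\|a\|^2$, using at most four function values. We call this a *measurement* of $V$.

The following game captures the limits of linear measurements. It has parameters $(n,q,\ell)$. Indices $i_1,\dots,i_q$, called *spikes*, are drawn independently and uniformly from $[n]$. Independent noise vectors $\xi^1,\xi^2,\dots$ have law $N(0,\frac{\ell^2}{n}I_n)$, and
$$\theta^s=e_{i_1}+\dots+e_{i_q}+\xi^s.$$
A randomized, adaptive player can *measure* $\langle a,\theta^s\rangle$ exactly, for any $a$ and $s$. The player can also *test* whether a given index is a spike. The player wins if every spike gets tested.

**Lemma 1.** *Suppose a player makes at most $m$ measurements and $Q\le n/2$ tests, and wins with probability $p$. Then*

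(a) $p\le(m/\ell^2+2)/\log(q+1)$;

(b) *if $\ell\ge1$, then $p\le2^m/\log(n/Q)$.*

Part (a) adapts change-of-measure arguments from adaptive sensing [1, 5]. Part (b) uses the idea of Price and Woodruff [13] that information grows at most geometrically. We prove both because we need to allow tests and multiple samples.

*Proof.* Fix the player's private randomness, and extend the strategy to all transcripts within the same budgets. By Gram–Schmidt, we may assume that the vectors applied to any one $\theta^s$ are orthonormal. Padding with unused samples, we may assume that there are exactly $m$ measurements. Their answers are
$$Y_t=\sum_{l=1}^qa_{t,i_l}+\frac{\ell}{\sqrt n}Z_t,$$
where $Z_t$ is standard normal given the spikes and the past. We use the following consequence of the data-processing inequality, valid for every event $\mathcal A$:
$$\mathbb P(\mathcal A)\log\frac1{\mathbb P'(\mathcal A)}\le\mathrm{KL}(\mathbb P\|\mathbb P')+\log2.\tag{5}$$

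(a) Draw a further independent uniform index $i_{q+1}$. Let $\mathbb P$ be the joint law of the $q+1$ indices and the transcript. Define $\mathbb P'$ by adding $a_{t,i_{q+1}}$ to each $Y_t$, while tests still refer to $i_1,\dots,i_q$. Under $\mathbb P$ the new index is independent of the play. Hence
$$\mathrm{KL}(\mathbb P\|\mathbb P')=\frac n{2\ell^2}\sum_{t=1}^m\mathbb E[a_{t,i_{q+1}}^2]=\frac m{2\ell^2}.$$

Let $\mathcal A$ be the event that $i_1,\dots,i_q$ are tested and $i_{q+1}$ is not. Then $\mathbb P(\mathcal A)\ge p/2$. Until $i_{q+1}$ is tested, the play under $\mathbb P'$ agrees with the game having $q+1$ spikes. In that game, the $q+1$ events "the $l$th spike is untested and all the others are tested" are disjoint and equally likely. Thus $\mathbb P'(\mathcal A)\le1/(q+1)$, and (5) gives (a).

(b) Fix $i_2,\dots,i_q$ and answer tests as if they were the only spikes. This does not change the probability that $i_1$ is tested. After a shift and rescaling, the answers are $Y_t=\mu_{t,i_1}+Z_t$, where $\frac1n\sum_i\mu_{t,i}^2=\ell^{-2}\le1$.

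Let $\varpi$ be the posterior of $i_1$ after $t$ answers, and let $D$ be its KL divergence from the uniform law. Then $b_t=\mathbb E[D]$ is the mutual information between $i_1$ and those answers. Jensen's inequality gives
$$\mathrm{KL}\big(N(\mu,1)\,\|\,\mathrm{Cauchy}\big)\le\log(2+\mu^2)+\tfrac12\log\tfrac{\pi}{2e}\le\log(2+\mu^2)-\tfrac14.$$
Mutual information is at most the average divergence from any fixed reference law. Given the past, the information in the next answer is therefore at most
$$\sum_i\varpi_i\log(2+\mu_{t+1,i}^2)-\tfrac14\le D+\log\Big(\frac1n\sum_i(2+\mu_{t+1,i}^2)\Big)-\tfrac14\le D+1,$$
where the first step is the Gibbs variational inequality. Thus $b_{t+1}\le2b_t+1$, and $b_m\le2^m-1$.

Apply (5) to the joint law of $i_1$ and the answers, and to the product of their marginals. Under the product law, $i_1$ is tested with probability at most $Q/n$. This proves (b). ∎

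From now on, let $q_0=\lceil e^{80}\rceil$. We do not optimize constants.

**Proposition 1.** *If $T$ and $d$ exceed an absolute constant and the gradient noise is $N(0,\sigma_\infty^2I_d)$, then finding an $\epsilon$-stationary point requires $\Omega(d\sigma_\infty^2/\epsilon^2)$ function values in the worst case.*

*Proof.* For $|I|=q_0$ and $\zeta\sim N(0,\sigma_\infty^2I_d)$, let
$$F(x,\zeta)=\tfrac L2\|x\|^2-\langle5\epsilon\mathbf 1_I+\zeta,x\rangle,\qquad X=\mathbb R^d,\qquad x^0=0.$$
The gap is $25q_0\epsilon^2/(2L)\le\Delta$. A function value amounts to a measurement in the game with $n=d$, $q=q_0$ and $\ell^2=d\sigma_\infty^2/(25\epsilon^2)$.

If $r(x)\le2\epsilon$, then $I$ indexes the $q_0$ largest entries of $x$. An $\epsilon$-stationary output satisfies $r\le2\epsilon$ with probability at least $1/2$, and the spikes are distinct with probability at least $1/2$. Testing those entries therefore wins with probability at least $1/4$. Lemma 1(a) gives $m\ge18\ell^2$. ∎

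## 4 Dimension-insensitive stochastic zeroth-order methods

Both of our methods follow the framework below, in which $C_0\ge10$ is a sufficiently large absolute constant.

**Algorithm 1** (Stochastic zeroth-order method)

- **Step 1.** Set $\tau=\epsilon/6$, $\psi=\tau/L$, $K=\lfloor72T\rfloor$ and $P=\lceil C_0(K+1+\mathcal G/\tau)\rceil$.
- **Step 2.** For $k=0,\dots,K$:
  - **Step 2.1.** Build the gradient estimate $G^k$ by (7).
  - **Step 2.2.** Apply a step from Section 4.1. It either stops with an output or produces $x^{k+1}\in X$ with $\|x^{k+1}-x^k\|_1\le\psi$.
- **Step 3.** If the loop ends without an output, return $x^0$. Do the same as soon as a subroutine gives no valid result or exceeds its stated cost or output size.

### 4.1 Choices of the step

**Case 1: general $X$.** We use the $\ell_1$ trust-region step of DISFOM [19]:
$$x^{k+1}=\arg\min\Big\{\langle G^k,x-x^k\rangle+\tfrac L2\|x-x^k\|^2:\ x\in X,\ \|x-x^k\|_1\le\psi\Big\}.$$
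Let $D_k=\langle G^k,x^k-x^{k+1}\rangle$. If $D_k\le2\tau\psi$, stop and output $x^{k+1}$.

**Case 2: $X=\mathbb R^d$.** If $\|G^k\|_\infty\le2\tau$, stop and output $x^k$. Otherwise choose $i$ maximizing $|G^k_i|$ and set
$$x^{k+1}=x^k-\psi\operatorname{sgn}(G^k_i)e_i.$$

### 4.2 Choice of $G^k$

We separate estimating a large entry of a vector from learning its index. Only the second task will depend on $d$.

**Definition 2.** Let $W=P^{16}$. A *pointer* to an index $i$ consists of a known set $U\ni i$, a known $\gamma>0$, and a fixed realization $u=V(\zeta_s)$ that can be measured, such that
$$|u_i|\ge\gamma,\qquad\|u_{U\setminus\{i\}}\|\le\gamma/W.$$
The *target* $i$ need not be known.

**Lemma 2.** *Suppose we hold a pointer to $i$, and measurement errors are at most $\gamma/(100d)$.*

(a) *For any given $\beta:[d]\to\{0,1\}$, one measurement finds $\beta(i)$ with probability at least $1-16W^{-2}$.*

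(b) *With probability $1-O(P^{-4})$, the index $i$ can be found with $O(\log\log d)$ measurements.*

**Lemma 3.** *Let $v=\mathbb E[V]$, $\mathbb E\|V\|^2\le R^2$ and $1\le R/\delta\le P$. Suppose measurement errors are at most $\delta/(1600d)$. There is a procedure $\mathrm{Detect}(V,R,\delta)$ that uses $O((R/\delta)^2\log P)$ measurements and, with probability $1-O(P^{-2})$, returns the following:*

- *pointers with $\gamma=\delta/16$ to at most $16(R/\delta)^2$ distinct indices;*
- *a value $\hat v_i$ for each of them, such that $\hat v$, extended by zeros, satisfies $\|\hat v-v\|_\infty\le\delta$.*

These lemmas adapt the hashing and shrinking techniques of [6, 9, 10] to the mean of a random vector. They are proved in Appendix A. All measurement vectors have entries bounded by $d$, so the difference step $\nu=\delta/(1600Ld^4)$ gives the required accuracy.

The estimate $\hat v$ is biased, so we cannot rely on errors cancelling along the trajectory. We use dyadic reference points instead, as in nested variance reduction [20] and the difference estimators of [17]. Let $J$ be the least integer with $2^J\tau\ge\mathcal G$, and put
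$$R_j=2^j\tau,\qquad\delta_j=\frac\tau5\Big(\frac45\Big)^{J-j},\qquad0\le j\le J.\tag{6}$$
The *level* of iteration $k$ is $j(k)=\max\{j\le J:2^j\text{ divides }k\}$, so $j(0)=J$. With $j=j(k)$ and fresh randomness in each call, define
$$G^k=\begin{cases}\mathrm{Detect}\big(\nabla F(x^k,\cdot),R_J,\delta_J\big),&j=J,\\[2pt] G^{k-2^j}+\mathrm{Detect}\big(\nabla F(x^k,\cdot)-\nabla F(x^{k-2^j},\cdot),R_j,\delta_j\big),&j<J.\end{cases}\tag{7}$$

In Case 1 we find the target of every pointer by Lemma 2(b), so $G^k$ is an explicit vector.

In Case 2 we keep $G^k$ implicit. At the start, draw $\lceil7\log_2P\rceil$ independent, uniformly random maps $\beta_t:[d]\to\{0,1\}$. For each pointer, read the *name* $(\beta_t(i))_t$ of its target by Lemma 2(a). Store $G^k$ as a list of pointers and values, and perform the addition in (7) by merging entries with equal names. The list is ordered by creation, and ties are broken in that order. Lemma 2(b) is applied only to the one entry selected for the step.

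## 5 Convergence and complexity analysis

Throughout this section, Assumptions 1–4 and (4) hold, and
$$\mathsf N=\frac{\mathcal G^2}{\epsilon^2}+\frac{\Delta L\mathcal G}{\epsilon^3}.$$

### 5.1 Key lemmas

**Lemma 4.** *Suppose $\|G^k-g^k\|_\infty\le\tau$. In both cases, either iteration $k$ stops with an output whose residual is at most $5\tau$, or $f(x^{k+1})<f(x^k)-\tau^2/(2L)$.*

*Proof.* In Case 1, let $h=x^{k+1}-x^k$. The point $x^k\in X$ is interior to the trust region, so the optimality condition splits as
$$0=G^k+Lh+w+w'.$$
Here $w'\in\mathcal N_X(x^{k+1})$, and $w$ is normal to the $\ell_1$ ball, that is, $\langle w,h\rangle=\psi\|w\|_\infty$. Taking the inner product with $h$ gives $D_k\ge\psi\|w\|_\infty$. Since $L\|h\|\le\tau$,
$$r(x^{k+1})\le\|g^{k+1}-G^k-Lh-w\|_\infty\le3\tau+D_k/\psi.$$
Smoothness also gives
$$f(x^{k+1})\le f(x^k)-D_k+\tau\psi+\tfrac12\tau\psi.$$
The first bound settles the case $D_k\le2\tau\psi$, and the second settles $D_k>2\tau\psi$.

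In Case 2, stopping implies $r(x^k)\le3\tau$. Otherwise,
$$f(x^{k+1})\le f(x^k)-(|G^k_i|-\tau)\psi+\tfrac12\tau\psi<f(x^k)-\tfrac12\tau\psi.\qquad∎$$

**Lemma 5.** *We have $1\le R_j/\delta_j\le P$ for all $j$, and*
$$\sum_{k=0}^K\big(R_{j(k)}/\delta_{j(k)}\big)^2=O(\mathsf N).$$
*If all calls to $\mathrm{Detect}$ up to iteration $k$ succeed, then $\|G^k-g^k\|_\infty\le\tau$.*

*Proof.* By (6), $R_j/\delta_j=5\cdot2^j(5/4)^{J-j}$. This lies between $1$ and $5\cdot2^J\le10\mathcal G/\tau\le P$. At most $K/2^j$ of the iterations $1,\dots,K$ have level $j$. The sum is therefore at most
$$25\cdot4^J+25K2^J\sum_{j=0}^J(25/32)^{J-j}=O(\mathsf N).$$

If $j(k)<J$, then $k-2^{j(k)}$ has a strictly higher level than $k$. Unrolling (7) thus writes $G^k$ as a sum of estimates from distinct levels, and the vectors they estimate telescope to $g^k$. The total error is at most $\sum_j\delta_j\le\tau$. ∎

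### 5.2 Analysis for Case 1

**Theorem 1.** *For any closed convex $X$, Algorithm 1 in Case 1 returns an $\epsilon$-stationary point with query complexity*
$$O\Big(\mathsf N\,\big[\log(2+T+\mathcal G/\epsilon)+\log\log d\big]\Big).$$

*Proof.* As long as no subroutine has failed, Lemmas 4 and 5 give $f(x^k)\le f(x^0)$. The next call to Detect then satisfies its moment hypothesis, conditionally on the past. At level $J$ this follows from (4). At a level $j<J$ it follows from Assumption 3 and $\|x^k-x^{k-2^j}\|\le2^j\psi$.

There are at most $P$ calls to Detect and at most $16P^3$ pointers. By Lemmas 2 and 3, the probability of any failure is $O(1/P)$.

Without a failure, each iteration that does not stop decreases $f$ by more than $\tau^2/(2L)=\Delta/(72T)$. The method therefore stops at some $k\le K$, with residual at most $5\tau$. In every run, the output $\bar x$ lies in $X$ within distance $(K+1)\psi$ of $x^0$, so $r(\bar x)\le\mathcal G+(K+1)\tau$. Hence, for $C_0$ large enough,
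$$\mathbb E[r(\bar x)]\le5\tau+O(1/P)\big(\mathcal G+(K+1)\tau\big)\le6\tau=\epsilon.\tag{8}$$

By Lemma 5, detection takes $O(\mathsf N\log P)$ measurements and creates $O(\mathsf N)$ pointers. Finding their targets takes $O(\mathsf N\log\log d)$ more. ∎

### 5.3 Analysis for Case 2

**Theorem 2.** *Let $X=\mathbb R^d$ and $\mathcal G^2=\sigma^2+2\Delta L$. Algorithm 1 in Case 2 returns an $\epsilon$-stationary point with query complexity*
$$O\Big(\mathsf N\log(2+T+\mathcal G/\epsilon)+(T+1)\log\log d\Big).$$

*Proof.* Consider an idealized run that is told which pointers have equal targets and merges them accordingly. Let it share its samples, and the randomness of Detect and Lemma 2(b), with the actual run. As in Theorem 1, it has no failure with probability $1-O(1/P)$, and then its output has residual at most $5\tau$.

The idealized run is independent of the maps $\beta_t$ and involves at most $16P^3$ targets. The probability that two distinct targets share a name is therefore at most $(16P^3)^2P^{-7}=O(1/P)$. The probability that some bit of a name is misread is $O(P^3W^{-2}\log P)$. Outside these events the two runs coincide, so (8) applies.

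Detection and naming take $O(\mathsf N\log P)$ measurements. Lemma 2(b) is used at most $K+1$ times. ∎

**Corollary 1.** *If $X=\mathbb R^d$, $T\ge2$ and $\sigma\le\Delta L/\epsilon$, then an $\epsilon$-stationary point can be found with*
$$O\Big(T\big(\sqrt T+\sigma/\epsilon\big)\log T+T\log\log d\Big)$$
*function values.*

*Proof.* Here $\mathcal G/\epsilon\le\sigma/\epsilon+\sqrt{2T}\le2T$, so $\mathsf N\le3T\mathcal G/\epsilon$. Apply Theorem 2. ∎

## 6 Lower complexity bound

In this section $X=\mathbb R^d$ and $x^0=0$.

Like the chain functions of Carmon et al. [4], our instance has many stages. In each stage, $q$ large partial derivatives are masked by a dense vector of length about $\ell$, which barely affects the residual. Once all $q$ coordinates have been moved, an auxiliary variable slides a distance of order $\ell$. This gives a smooth function enough room to replace the mask by an independent one. A stage then uses $O(\ell)$ of the gap but requires $\Omega(\ell^2\log q)$ queries.

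Distant points need separate treatment. A quadratic penalty does not exclude them, because a long dense gradient can have a small max norm. We therefore switch to one further game far from the origin.

### 6.1 The hard instances

For a nonempty closed convex set $\mathcal C$, define the *gate*
$$\Gamma_{\mathcal C}(u)=\big(1-\operatorname{dist}^2(u,\mathcal C)\big)_+^2.$$
It equals $1$ on $\mathcal C$. It vanishes, together with its gradient, at distance at least $1$ from $\mathcal C$. Its gradient is $-4(1-\|w\|^2)_+w$, where $w=u-\Pi_{\mathcal C}(u)$ and $\Pi_{\mathcal C}$ is the Euclidean projection. Since $u\mapsto w$ is nonexpansive,
$$\|\nabla\Gamma_{\mathcal C}\|\le2,\qquad\nabla\Gamma_{\mathcal C}\text{ is }8\text{-Lipschitz}.\tag{9}$$

We also use three scalar functions, each vanishing at $0$.

- The function $\varphi$ has derivative $\varphi'(t)=\max\{-\frac12,\min\{t,\frac12\}\}$.
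- For $a>0$, the function $S_a$ has derivative $S_a'(t)=\min\{1,(2-|t|/a)_+\}$. It is odd, equals $t$ on $[-a,a]$, and satisfies $|S_a|\le2a$.
- The function $\Lambda$ has derivative $1$ on $[2,2q]$ and $0$ outside $[1,2q+1]$, interpolated linearly in between. Thus $0\le\Lambda\le2q$.

Fix integers $q\ge q_0$, $M\ge1$ and $n\ge q$. Let
$$\ell=q^2,\qquad\ell_0\ge M\ell,\qquad R=10^3\ell\ell_0.$$
The variable is $x=(y_0,y_1,\dots,y_M,z)$, with $y_j\in\mathbb R^n$ and $z\in\mathbb R^M$. The data are sets $I_j\subseteq[n]$ of size $q$ and vectors $\xi_j\in\mathbb R^n$, for $0\le j\le M$, satisfying
$$\|\xi_j\|_\infty\le\tfrac1{10}\ \ (j\ge0),\qquad\|\xi_0\|\le2\ell_0,\qquad\|\xi_j\|\le2\ell\ \ (j\ge1).\tag{10}$$

For $j\in[M]$, let $\mathcal C_j=\{u\in\mathbb R^M:u_l\ge3\text{ for }l<j,\ u_j\le1\}$, and define
$$\omega_j=\Gamma_{\mathcal C_j}(z/\ell),\qquad A_j=\Gamma_{[2,\infty)^q}\big((y_j)_{I_j}/q\big),\qquad B_j=\sum_{i\in I_j}S_2(y_{j,i})+S_{\ell^2}(\langle\xi_j,y_j\rangle).$$
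The sets $\mathcal C_j$ are at distance at least $2$ from one another, so **at most one $\omega_j$ is nonzero at any point**. The gate $A_j$ equals $1$ if $y_{j,i}\ge2q$ for all $i\in I_j$, and equals $0$ if $y_{j,i}\le q$ for some $i\in I_j$. Its partial derivatives lie in $[0,2/q]$. Put
$$H(x)=\sum_{j=1}^M\Big(\sum_{i\in I_j}\Lambda(y_{j,i})+A_jS_{3\ell}(z_j)+\omega_jB_j\Big).$$

For $a=1,2$, let $\chi_a(x)=\Gamma_{\{\|u\|\le a\}}(x/R)$. With $\theta_0=\mathbf 1_{I_0}+\xi_0$, the hard function is
$$\Psi(x)=\sum_c\varphi(x_c)+\frac{\|x\|^2}{120\ell}-\chi_2(x)H(x)-\big(1-\chi_1(x)\big)\langle\theta_0,y_0\rangle,\tag{11}$$
where $c$ ranges over all coordinates of $x$. Let $\Psi^\circ$ denote the same function with $\xi_1=\dots=\xi_M=0$ and $\xi_0$ unchanged.

### 6.2 Key lemmas

**Lemma 6.** *There is an absolute constant $L_0\ge1$ such that $\nabla\Psi$ is $L_0$-Lipschitz. Moreover, $\Psi(0)=0$ and*
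$$\Psi\ge-(8M\ell+3\ell^2),\qquad\Psi^\circ\ge-9M\ell,\qquad\|\nabla\Psi-\nabla\Psi^\circ\|\le7\ell.$$

*Proof.* We have $|B_j|\le4q+2\ell^2\le3\ell^2$, and $|B_j|\le\ell$ if $\xi_j=0$. Hence
$$|H|\le8M\ell+3\ell^2\le11\ell_0^2,$$
and $|H|\le9M\ell$ in the case of $\Psi^\circ$. Also $\|\theta_0\|\le3\ell_0$. The last term of (11) vanishes unless $\|x\|>R$, and then the quadratic term dominates it. This proves the lower bounds, and $\Psi(0)=0$ is immediate.

Next,
$$\Psi-\Psi^\circ=-\chi_2\sum_{j=1}^M\omega_jS_{\ell^2}(\langle\xi_j,y_j\rangle).\tag{12}$$
By (9), its gradient has norm at most $2\ell+2\ell^2(2/\ell+2/R)\le7\ell$.

For smoothness, say that $g$ has *scale* $a$ if $|g|=O(a^2)$, $\|\nabla g\|=O(a)$, and $\nabla g$ is $O(1)$-Lipschitz. By (9) and the product rule, $\Gamma_{\mathcal C}(\cdot/a)\,g$ then has an $O(1)$-Lipschitz gradient. It suffices that the bounds on $g$ hold on the support of the gate.

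The function $S_{3\ell}(z_j)$ has scale $q$, and $B_j$ has scale $\ell$. The first two terms in the $j$th summand of $H$ involve only $(y_j,z_j)$, so summing them over $j$ does not increase the Lipschitz constant. Among the terms $\omega_jB_j$, at most two contribute to the difference of gradients at any two points. Thus $\nabla H$ is $O(1)$-Lipschitz.

Together with $|H|\le11\ell_0^2$, this gives $\|\nabla H\|=O(\ell_0)$, so $H$ has scale $R$. The linear function $\langle\theta_0,y_0\rangle$ has scale $R$ on the support of $\chi_1$. Every term of (11) therefore has an $O(1)$-Lipschitz gradient. ∎

**Lemma 7.** *Let $\|\nabla\Psi(x)\|_\infty\le\frac1{10}$.*

(a) *If $\|x\|\ge2R$, then $I_0$ indexes the $q$ largest entries of $y_0$.*

(b) *If $\|x\|<2R$, and $|\langle\xi_j,y_j\rangle|\le1$ whenever $\omega_j>0$, then $y_{j,i}>2q$ for all $j\in[M]$ and $i\in I_j$.*

*Proof.* We can write $\nabla\chi_a(x)=-c_ax$ with $0\le c_a\le2/R^2$, and $c_1=0$ when $\|x\|\ge2R$. Differentiating the two cutoffs in (11) thus contributes a multiple of $x$ whose coefficient has modulus at most
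$$\frac{22\ell_0^2}{R^2}+\frac{12\ell_0}{R}\le\frac1{60\ell}.$$
Consequently, for some $\kappa\in[0,1/(30\ell)]$ and $\rho(t)=\varphi'(t)+\kappa t$,
$$\partial_c\Psi=\rho(x_c)-\chi_2\,\partial_cH-(1-\chi_1)\,\partial_c\langle\theta_0,y_0\rangle.$$
The function $\rho$ satisfies
$$\rho(t)\le0.6\ \ (t\le3\ell),\qquad\rho(t)\ge0.5\ \ (t\ge\tfrac12),\qquad\rho(t)\le-0.5\ \ (t\le-\tfrac12).\tag{13}$$

(a) Here $\chi_1=0$, and $H$ does not involve $y_0$. Thus $|\rho(y_{0,i})-(\mathbf 1_{I_0})_i|\le0.2$. By (13), $y_{0,i}>3\ell$ for $i\in I_0$, and $|y_{0,i}|<\frac12$ otherwise.

(b) Here $\chi_2=1$. The derivative of $\sum_l\omega_lB_l$ with respect to $z_j$ has modulus at most $2(4q+1)/\ell\le0.1$. Hence
$$|\rho(z_j)-A_jS'_{3\ell}(z_j)|\le0.2,$$
and (13) gives
$$z_j>-\tfrac12,\qquad A_j=0\ \Rightarrow\ z_j<\tfrac12,\qquad A_j=1\ \Rightarrow\ z_j>3\ell.\tag{14}$$

Now let $t=y_{j,i}$ with $i\in I_j$. Since $z_j>-\frac12$, the term $A_jS_{3\ell}(z_j)$ contributes at least $-1/q\ge-0.01$ to $\partial H/\partial y_{j,i}$. The term containing $\xi_j$ contributes at least $-0.1$. The inequality $\partial\Psi/\partial y_{j,i}\ge-0.1$ therefore yields
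$$\Lambda'(t)+\omega_jS_2'(t)\le\rho(t)+0.21.$$
By (13), this excludes $t\le-\frac12$ and $t\in[2,2q]$. If $\omega_j=1$, it also excludes $|t|\le2$, so $t>2q$.

It follows that every $A_j$ is $0$ or $1$, and that $\omega_j=1$ implies $A_j=1$. Suppose some $A_j$ is $0$, and take the least such $j$. By (14), $z/\ell\in\mathcal C_j$. Then $\omega_j=1$, a contradiction. Thus all $A_j$ equal $1$, and all the coordinates $y_{j,i}$ with $i\in I_j$ exceed $2q$. ∎

**Lemma 8.** *There are absolute constants $c,C_1>0$ with the following property. Let $q\ge q_0$, $M\ge1$, $n\ge(Mq)^{C_1}$ and $d\ge(M+1)n+M$. Consider either of the problem classes*

- (D) *exact values, with $L=L_0$ and $\Delta=8Mq^2+3q^4$;*
- (S) *stochastic values, with $L=L_0$, $\sigma=7q^2$ and $\Delta=9Mq^2$.*

*Every algorithm with query complexity at most $cM(q^4\log q+\log\log n)$ has $\mathbb E[r(\bar x)]>\frac1{20}$ on some instance of the class.*

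*Proof.* The instances ignore any surplus coordinates. Set
$$m=\Big\lfloor\max\Big\{\frac{\ell^2\log q}{40},\ \log\log n\Big\}\Big\rfloor,\qquad N=\lfloor Mm/2\rfloor,\qquad\ell_0=M\ell+N.$$
It suffices to treat algorithms with at most $N-1$ queries. We count the output as one last query, and number the samples so that only the first $N$ are used. If $C_1$ is large, then $n$ is large and $M,\ell,N,\ell_0,R\le n^{1/10}$.

*The random instance.* Take $M+1$ independent games. Game $0$ has parameters $(n,q,\ell_0)$, and games $1,\dots,M$ have parameters $(n,q,\ell)$. Let $I_j$ be the spike set of game $j$, and let $\xi_j^s$ and $\theta_j^s$ be its vectors. In both classes, take $\xi_0=\xi_0^1$.

In class (D), take $f=\Psi$ with $\xi_j=\xi_j^1$, and regard every query as having $s=1$.

In class (S), the $s$th sample function is $\Psi$ with $(\xi_1,\dots,\xi_M)=(\xi_1^s,\dots,\xi_M^s)$. If this tuple violates (10), it is replaced by zero. Its law is symmetric and (12) is odd in the tuple, so $f=\Psi^\circ$.

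By Lemma 6, the instance belongs to its class whenever the spikes in each game are distinct and its fixed vectors satisfy (10).

*Simulating the oracle.* We answer a query $(x,s)$ by playing the games. First measure $\langle\theta_0^1,y_0\rangle$. If $\|x\|\ge3R$, this determines (11).

Otherwise, test every index with $|y_{j,i}|>1$ in games $1,\dots,M$. There are at most $9R^2$ of them. The tests determine the terms containing $\Lambda$. They also determine each $A_j$, which vanishes unless these tests reveal $q$ spikes in game $j$. If some $\omega_j$ is positive, make one measurement in that game and replace $B_j$ by
$$\langle\theta_j^s,y_j\rangle+\sum_{i\in I_j,\ |y_{j,i}|>1}\big(S_2(y_{j,i})-y_{j,i}\big).\tag{15}$$
After the last query, also test the indices of the $q$ largest entries of $y_0$ in game $0$.

This defines a player for each game, with the other games serving as private randomness. Each game receives at most $9R^2N+q\le\sqrt n$ tests. Game $0$ receives at most $N$ measurements, and games $1,\dots,M$ receive at most $N$ measurements in total.

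*Accuracy of the simulation.* Let $\mathcal E$ be the event that

1. the spikes in each game are distinct;
2. all noise vectors with $s\le N$ satisfy (10);
3. every measurement in games $1,\dots,M$ satisfies $|\langle\xi_j^s,y_j\rangle|\le1$.

To bound the probability that condition 3 fails, orthonormalize the measurement vectors separately for each pair $(j,s)$. This produces at most $N$ noise coordinates, each conditionally $N(0,\ell^2/n)$. Since $\|y_j\|\le3R$, every $\langle\xi_j^s,y_j\rangle^2$ is at most $9R^2$ times the sum of their squares. Markov's inequality, a union bound and Gaussian tail bounds give
$$\mathbb P(\mathcal E^c)\le\frac{(M+1)q^2}{n}+(M+1)N\Big(e^{-n/2}+2ne^{-n/(200\ell_0^2)}\Big)+\frac{9R^2N\ell^2}{n}\le\frac1{20}.$$
On $\mathcal E$, expression (15) equals $B_j$. By induction over the queries, the simulated and actual runs then coincide. By Lemma 7, an output with $r\le\frac1{10}$ on $\mathcal E$ means that either game $0$ is won or all of games $1,\dots,M$ are won.

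*Winning probabilities.* By Lemma 1(a), game $0$ is won with probability at most $(N/\ell_0^2+2)/80\le\frac1{20}$.

For $j\ge1$, the probability that game $j$ is won with at most $m$ measurements is also at most $\frac1{20}$. This follows from Lemma 1(a) if $m\le\ell^2\log q/40$. Otherwise $m\le\log\log n$, and Lemma 1(b) gives the bound $2(\log n)^{-0.3}\le\frac1{20}$.

If all $M$ games are won, at least half of them are won with at most $m$ measurements, because $N\le Mm/2$. By Markov's inequality, this has probability at most $\frac1{10}$.

Altogether, with probability at least $\frac45$ the instance belongs to its class and $r(\bar x)>\frac1{10}$. Some fixed instance of the class therefore has $\mathbb E[r(\bar x)]\ge0.08>\frac1{20}$. ∎

### 6.3 The lower bound

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Let $T\ge C$, $0\le\sigma\le\Delta L/\epsilon$ and $d\ge T^C$. Any algorithm that returns an $\epsilon$-stationary point for all unconstrained problems satisfying Assumptions 1–4 has query complexity*
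$$\Omega\Big(T\big(\sqrt T+\sigma/\epsilon\big)\log T+T\log\log d\Big).$$

*Proof.* Rescale the instances of Lemma 8 to
$$\frac{400L_0\epsilon^2}{L}\,F\Big(\frac{Lx}{20L_0\epsilon},\zeta\Big).$$
This makes the smoothness constant $L$ and multiplies gradients by $20\epsilon$. Put $T'=T/(400L_0)$. The rescaled instance satisfies our assumptions if the original gap is at most $T'$ and the original noise level is at most $\sigma/(20\epsilon)$. Each of the following choices meets these conditions.

1. Class (D) with $q=q_0$ and $M=\lfloor T'/(11q_0^4)\rfloor$ gives the bound $\Omega(T\log\log n)$.
2. Class (D) with $q=\lfloor(T'/11)^{1/4}\rfloor$ and $M=q^2$ gives $\Omega(T^{3/2}\log T)$.
3. If $\sqrt T\le\sigma/\epsilon\le T$, class (S) with $q=\lfloor(\sigma/(3600L_0\epsilon))^{1/2}\rfloor$ and $M=\lfloor T'/(9q^2)\rfloor$ gives $\Omega(T(\sigma/\epsilon)\log T)$.

When $\sigma/\epsilon<\sqrt T$, the second bound already dominates the third.

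For $C$ large, all three choices satisfy $q\ge q_0$, $M\ge1$ and $Mq\le T$. Then $n=\lceil\sqrt d\,\rceil$ meets the requirements of Lemma 8, and $\log\log n=\Theta(\log\log d)$. The largest of the three bounds is at least a third of their sum. ∎

Corollary 1 and Theorem 3 together prove (3).

## 7 Conclusion

Under Euclidean smoothness and bounded total variance, the max-norm residual of [19] can be made small from function values alone, with no sparsity assumption and almost no dependence on the dimension. For high-dimensional unconstrained problems, (3) gives the optimal query complexity, including both logarithms.

Our bounds concern oracle calls, and their constants are far from practical. It remains open whether the term $\log\log d$ can be made additive under general convex constraints. The exact complexity for $d<T^C$, or for $\sigma>\Delta L/\epsilon$, is also not determined here.

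## Appendix A: Proofs

**Proof of Lemma 2.** In each step, let $\eta_l$ be fresh independent random signs.

(a) Measure $\sum_{l\in U,\ \beta(l)=1}\eta_lu_l$. By Chebyshev's inequality, the terms with $l\ne i$ contribute at most $\gamma/4$ in modulus, except with probability $16W^{-2}$. When they do, the measured modulus exceeds $\gamma/2$ exactly when $\beta(i)=1$.

(b) Suppose $\|u_{U\setminus\{i\}}\|\le\gamma/w$, starting with $w=W$. If $w<d^2$, let $b=\lceil\sqrt w\,\rceil$ and give the indices independent uniform labels $h(l)\in[b]$. Otherwise let $b=d$ and $h(l)=l$. In both cases $b\le\min\{d,2\sqrt w\}$. Measure
$$Y=\sum_{l\in U}\eta_lu_l,\qquad Y'=\sum_{l\in U}\eta_lh(l)u_l.$$
Both $Y-\eta_iu_i$ and $Y'-h(i)Y$ have second moment at most $4\gamma^2/w$. With probability $1-O(1/w)$, both have modulus at most $\gamma/8$. The measured values then satisfy $|\hat Y|\ge3\gamma/4$ and $|\hat Y'-h(i)\hat Y|\le\gamma/4$. Rounding $\hat Y'/\hat Y$ gives $h(i)$.

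If $w\ge d^2$, we have found $i$. Otherwise replace $U$ by $\{l\in U:h(l)=h(i)\}$. For the new set,
$$\mathbb E\|u_{U\setminus\{i\}}\|^2\le\gamma^2w^{-5/2}.$$
By Markov's inequality, we can continue with $w^{9/8}$ in place of $w$, except with probability $w^{-1/4}$.

After $O(\log\log d)$ steps we reach $w\ge d^2$. The total failure probability is
$$O\Big(\sum_{t\ge0}W^{-(9/8)^t/4}\Big)=O(W^{-1/4})=O(P^{-4}).\qquad∎$$

**Proof of Lemma 3.** Rescale so that $\delta=1$. Then $1\le R\le P$ and $\gamma=1/16$. Let $B=P^{45}$. Draw independent uniform labels $h(l)\in[B]$ and signs $\eta_l$. Define the buckets $U_b=h^{-1}(b)$ and the linear map
$$(\Phi u)_b=\sum_{l\in U_b}\eta_lu_l.$$
Independently, reserve $m_0=\lceil256R^2\log P\rceil=O(P^3)$ realizations $u^1,\dots,u^{m_0}$ of $V$. Let $\mathcal H=\{i:|v_i|\ge P^{-2}\}$, so that $|\mathcal H|\le P^6$. Let $v'$ be $v$ with its entries in $\mathcal H$ set to zero.

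With probability $1-O(P^{-2})$, the following four statements all hold.

1. *We have $\mathbb E_\zeta\|\Phi V\|^2\le2R^2$.* For fixed $u$, the variable $\|\Phi u\|^2$ has mean $\|u\|^2$ and variance at most $2\|u\|^4/B$. Its mean absolute deviation is thus at most $\sqrt{2/B}\,\|u\|^2$. Average over $u=V(\zeta)$ and apply Markov's inequality.

2. *We have $\|\Phi v'\|_\infty\le1/8$.* This follows from
$$\mathbb E\sum_b(\Phi v')_b^4\le\sum_l(v'_l)^4+\frac{3\|v'\|^4}{B}\le P^{-2}+\frac{3P^4}{B}.$$

3. *For all $i\in\mathcal H$ and $u\in\{v,u^1,\dots,u^{m_0}\}$, both $\|u_{U_{h(i)}\setminus\{i\}}\|$ and $|(\Phi u)_{h(i)}-\eta_iu_i|$ are at most $\gamma/W$.* Each of these $O(P^9)$ quantities has second moment at most $P^2/B$. The failure probability is $O(P^{11}W^2/B)=O(P^{-2})$.

4. *For each $i$ with $|v_i|\ge1/4$, some $t\le\lceil256\,\mathbb E[V_i^2]\log P\rceil$ satisfies $|u_i^t|\ge1/8$.* By Cauchy–Schwarz,
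$$\tfrac14\le\mathbb E|V_i|\le\tfrac18+\sqrt{\mathbb E[V_i^2]\,\mathbb P(|V_i|\ge\tfrac18)}.$$
Each realization therefore succeeds with probability at least $1/(64\,\mathbb E[V_i^2])$. The failure probability is at most $P^{-4}$ for each of at most $16P^2$ indices.

Assume these statements. We first estimate $\Phi v$. For a fresh sample and a fresh uniform $\varsigma\in\{\pm1\}^B$, measure $Y=\langle\Phi^\top\varsigma,V\rangle$. For each $b$, the variable $\varsigma_bY$ has mean $(\Phi v)_b$ and second moment at most $2R^2$. Take the median of $O(\log P)$ independent averages of $O(R^2)$ such variables. By Chebyshev's and Hoeffding's inequalities, and allowing for measurement errors, the results $\hat Y_b$ satisfy
$$|\hat Y_b-(\Phi v)_b|\le\tfrac18\quad\text{for all }b\in[B]$$
with probability at least $1-P^{-2}$.

Select the buckets with $|\hat Y_b|\ge1/2$. By statement 2, each selected bucket contains some $i\in\mathcal H$. By statement 3, every $i\in\mathcal H$ satisfies $|\hat Y_{h(i)}-\eta_iv_i|\le1/4$. An index of $\mathcal H$ in a selected bucket thus has $|v_i|\ge1/4$, and statement 3 shows that the bucket contains only one such index. Conversely, every index with $|v_i|\ge1$ lies in a selected bucket. Hence at most $16R^2$ buckets are selected, and assigning $\hat v_i=\eta_i\hat Y_{h(i)}$ to their indices gives $\|\hat v-v\|_\infty\le1$.

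It remains to build the pointers. For a selected bucket $b$ with index $i$, measure $(\Phi u^t)_b$ for $t=1,2,\dots$ until the measured modulus is at least $3\gamma/2$. By statement 3, each result is within $\gamma/2$ of $\eta_iu_i^t$. The realization at which we stop therefore has $|u_i^t|\ge\gamma$, so it forms a pointer to $i$ together with $U_b$. By statement 4, these searches use at most
$$\sum_{i:\,|v_i|\ge1/4}\big\lceil256\,\mathbb E[V_i^2]\log P\big\rceil=O(R^2\log P)$$
measurements in total.

Finally, Lemma 2(a) reads the sign $\eta_i$ from each pointer with one more measurement, which determines $\hat v_i$. These readings all succeed except with probability $O(P^2W^{-2})$. ∎
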